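# Market Concentration and the Price of Anarchy of Cost Per Action Constrained Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical bidders with Cost Per Action (CPA) constraints have an efficient symmetric equilibrium, but they may also have inefficient equilibria in which one bidder pushes the others aside. For arbitrary markets, the guarantee is one half of the optimal welfare. We determine the worst loss when the bidders share a CPA target and differ only in size: each owns a share of a pool of ads whose values are exchangeable and possibly correlated.

In a second price auction, every equilibrium in undominated bid multipliers earns at least a fraction $1-s$ of the first-best revenue, where $s$ is the largest share. This is tight for every vector of shares.

For identical bidders we prove a Bulow–Klemperer theorem: every such equilibrium with $n$ competing bidders earns at least the first-best revenue of $n-1$ bidders. It needs no regularity or independence, and it extends to common budgets and to VCG auctions with any number of slots.

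For independent values, we give related bounds for unrestricted bid functions under first price and mixed payment rules. Finally, the single-item second price guarantees hold on time average when the bidders run a common feedback controller that meets their targets, whether or not the bids converge.

## 1 Introduction

How much does a seller lose when CPA constrained bidders settle on the wrong equilibrium? The usual answer is "up to one half". We show that, when the bidders differ only in size, the answer is "up to the market share of the largest bidder".

The question comes from Heymann [14], who studied buyers maximizing their number of clicks under a bound on the average cost per click. For i.i.d. values he found a symmetric equilibrium that is efficient and gives the seller the entire willingness to pay. He deduced a revenue equivalence and the optimality of a zero reserve price. He also noticed that other equilibria exist.

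For instance, take two bidders with values uniform on $[2,3]$ and a target of 1. If one bids six times his value and the other bids his value, then the first wins every auction and exactly meets his target, and the second cannot afford to respond. The revenue is $5/2$ instead of $8/3$. Heymann asked whether aggressive bidding is a danger for the market, and what happens with correlated values, other constraints, other auctions, and repeated play.

Later work, surveyed in [2], has mostly considered arbitrary markets. Aggarwal, Badanidiyuru and Mehta [1] proved that the price of anarchy of the second price auction is 2. The same constant holds for multi-slot VCG [7, 9] and for first price auctions [8, 16]. Better constants come from predictions of the values [5, 7], or from randomization with two bidders [16, 19]. Li and Tang [15] show that equilibria are hard to compute, and give symmetric two-bidder markets with very asymmetric equilibria. Bidding dynamics can be chaotic [3], although suitable algorithms still secure one half of the optimum [17].

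These worst-case bounds do not improve with competition. In general they cannot, since a large market with two different populations can still lose one half (Appendix A.2). We therefore keep the symmetry of [14] at the level of ads, and drop the independence of values, the equality of sizes and the symmetry of the equilibrium. We obtain four results.

1. **Concentration.** In a second price auction with a common target, every equilibrium in undominated multipliers earns a fraction $1-s$ of the first best, and this is tight (Theorems 3.1 and 4.1).
2. **One extra bidder.** With $n$ identical bidders, every such equilibrium earns the first best of $n-1$ bidders. This holds in VCG auctions where the bidders are substitutes, under a common concave spending constraint (Theorem 3.4).
3. **Unrestricted bids.** Let the ad values be i.i.d., bounded and atomless. Every first price equilibrium earns a fraction $1-s$. For mixtures of first and second price, with equal sizes and $0$ in the support, every equilibrium in which no bidder always wins earns a fraction $1-2/n$ (Theorem 3.5).
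4. **Dynamics.** The single-item second price bounds hold on time average under a common monotone feedback rule, up to an explicit error (Theorem 5.1).

The second result is modeled on the theorem of Bulow and Klemperer [6] for quasilinear bidders. That theorem assumes regularity, and with several items more extra bidders are needed [10]. Here one bidder suffices, and the benchmark is the full surplus.

Our proofs bound revenue plus bidder surplus from below, as do the covering arguments of [13] and the core inequalities of [4]. The new step is to do so with the surplus of a *single* bidder, the least aggressive one, which his own CPA constraint keeps small.

## 2 Modeling Assumptions and Notations

One display is for sale. There are $N$ ads, with nonnegative integrable values $z_1,\dots,z_N$ measured in actions. The vector $z$ is **exchangeable**: its law is invariant under permutations.

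The ads are partitioned among $n\ge2$ bidders. Bidder $i$ owns $k_i\ge1$ ads, and his value $v_i$ is that of his best ad. (An advertiser bidding for the best of several i.i.d. ads also appears in [12].) We write
$$s_i=k_i/N,\qquad s=\max_i s_i,\qquad \mathrm{OPT}=\mathbb E\max_e z_e .$$
The symmetric model of [14] has $k_i=1$ and independent values. Independent values with laws $F^{k_i}$ are another special case. We assume that there is **competition**: with positive probability, two ads have positive values.

We allow further participants, called *outsiders*, who obey no constraint. We only require that their bids be integrable and that $z$ be exchangeable conditionally on these bids.

Let $V_i$ and $P_i$ be the expected value and payment of bidder $i$, and let $R$ be the seller's expected revenue. Each bidder maximizes $V_i$ subject to
$$P_i\le T\,V_i,\tag{CPA}$$
where $T>0$ is the target. A *constrained Nash equilibrium* is a feasible profile from which no bidder has a feasible, possibly randomized, deviation that increases his value. Without outsiders, no mechanism respecting (CPA) earns more than $T\cdot\mathrm{OPT}$, which we call the *first best*.

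Unless stated otherwise, the auction is second price and ties are broken arbitrarily. Best replies can then be taken linear, $b_i=\alpha_iv_i$ [1, 14], and multipliers below $T$ are dominated.

**Definition.** A *linear equilibrium* consists of multipliers and a tie-breaking rule such that, for every bidder $i$:

- **(E1)** $P_i\le TV_i$, with equality unless $V_i=\mathbb Ev_i$;
- **(E2)** $\alpha_i\ge T$.

Every constrained Nash equilibrium satisfies (E1). Indeed, a bidder with slack and with $V_i<\mathbb Ev_i$ could place a very large bid with a small probability. Apart from a cap on the multipliers, this is essentially the equilibrium notion of [15].

## 3 Revenue of an Arbitrary Equilibrium

We first treat the second price auction. We then turn to richer auctions and constraints, and to nonlinear bids.

### 3.1 Second Price

**Theorem 3.1 (Concentration).** *Every linear equilibrium satisfies*
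$$R\ \ge\ (1-s)\,T\cdot\mathrm{OPT}.$$
*Without outsiders, the welfare $\sum_iV_i$ is therefore at least $(1-s)\mathrm{OPT}$.*

The next two lemmas hold for any multipliers, in equilibrium or not.

**Lemma 3.2 (Volume monotony).** *If $\alpha_i>\alpha_j$, then $V_i/s_i\ge V_j/s_j$.*

*Proof.* Give each ad $e$ its own multiplier $a_e$, and let $W(a)$ be the expected highest bid, outsiders included. The function $W$ is symmetric.

In the actual auction, let $y_e$ be the expected value delivered through ad $e$, and let $c$ be the outsiders' contribution to the expected winning bid. Then $W(a')\ge a'\cdot y+c$ for every $a'$, with equality at the actual multipliers $a$. Taking for $a'$ the vector $a$ with two coordinates exchanged gives
$$(a_e-a_f)(y_e-y_f)\ge0 .$$
Thus $y_e\ge y_f$ whenever $i$ owns $e$ and $j$ owns $f$. Average over such pairs. ∎

Let $U_i=\alpha_iV_i-P_i$. This is the expectation of $(b_i-b^{-i})^+$, where $b^{-i}$ is the price to beat.

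**Lemma 3.3 (Covering by one bidder).** *Let $a=\min_j\alpha_j$. For every bidder $i$,*
$$R+(1-s)\frac{U_i}{s_i}\ \ge\ (1-s)\,a\,\mathrm{OPT}.\tag{1}$$

*Proof.* Condition on the outsiders' bids and on the sorted list of values, whose first entry is $z^*$. By exchangeability, we may assume that the entries are assigned to the ads by a uniform permutation.

Let $A_t$ be the event that at least two participants bid above $t$, and $A^i_t$ the event that only $i$ does. The conditional versions of $R$ and $U_i$ are $\int_0^\infty\mathbb P(A_t)\,dt$ and $\int_0^\infty\mathbb P(A_t^i)\,dt$. So it suffices to show that, for $t<az^*$,
$$\mathbb P(A_t)+\frac{1-s}{s_i}\,\mathbb P(A^i_t)\ge1-s.\tag{2}$$

The owner of the first entry always bids above $t$. Let $p$ be the probability that somebody else also does, given that this owner is $i$. Then
$$\mathbb P(A_t^i)\ge s_i(1-p).$$

Now draw the assignment conditionally on $i$ owning the first entry. Choose an ad uniformly and independently, and exchange its entry with the first one. The resulting assignment is uniform.

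With probability $p$, some participant $j\ne i$ was bidding above $t$ before the exchange; fix one such $j$. With conditional probability at least $1-s$, the chosen ad does not belong to $j$. In that case $j$'s bid is unchanged, and the new owner of the first entry is a second participant above $t$. Hence $\mathbb P(A_t)\ge(1-s)p$, and (2) follows. ∎

*Proof of Theorem 3.1.* Among the bidders with the smallest multiplier $a$, choose $\ell$ with the smallest $V_\ell/s_\ell$. We call him a *weakest bidder*. By Lemma 3.2 he minimizes $V_i/s_i$ over all bidders, so
$$V_\ell\le s_\ell\sum_iV_i\le s_\ell\,\mathrm{OPT}.\tag{3}$$
Moreover $s_\ell\mathrm{OPT}<\mathbb Ev_\ell$. Indeed, the event that $\ell$ owns the first entry contributes $s_\ell\mathrm{OPT}$ to $\mathbb Ev_\ell$, and by competition its complement contributes a positive amount.

So (E1) gives $P_\ell=TV_\ell$. With (E2) and (3),
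$$U_\ell=(a-T)V_\ell\le(a-T)s_\ell\mathrm{OPT}.$$
Substituting in (1) gives the result. ∎

**Discussion.** The proof uses the equilibrium conditions of the weakest bidder only. The revenue bound survives if the others choose their larger multipliers for any reason, including to hurt him.

If the targets $T_i$ differ, the same proof gives $R\ge(1-s)(\min_iT_i)\,\mathrm{OPT}$. If multipliers are capped as in [15], then either the proof applies, or all bidders are at the cap and the allocation is efficient.

### 3.2 Generalization

For identical bidders a stronger bound holds, in a larger class of auctions.

An auction is now a random, compact, downward closed set $Y\subset\mathbb R_+^{n+m}$ of feasible value vectors, bounded by an integrable variable. The first $n$ coordinates belong to the bidders. The last $m$ are the declared values of the outsiders, whose multipliers equal 1. The seller selects $y\in Y$ maximizing $\alpha\cdot y$, and $V_i=\mathbb Ey_i$. Define, on $\mathbb R_+^{n+m}$,
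$$W(\alpha)=\mathbb E\max_{y\in Y}\alpha\cdot y .$$
Let $\mathrm{OPT}_k$ be the value of $W$ at the vector whose first $k$ coordinates are 1 and whose other coordinates are 0. We assume:

- **Symmetry.** $W$ is symmetric in its first $n$ coordinates.
- **Substitutes.** $W$ is submodular: a given decrease of one coordinate reduces $W$ at least as much when the other coordinates are lower.
- **Competition.** $\mathrm{OPT}_n<n\,\mathrm{OPT}_1$.

Let $\alpha_{-i}$ be $\alpha$ with coordinate $i$ set to zero, and let $U_i=W(\alpha)-W(\alpha_{-i})$. The payment rule puts weight $\kappa\in[0,1]$ on VCG and weight $1-\kappa$ on pay-your-bid. Hence
$$P_i=\alpha_iV_i-\kappa U_i .$$

We replace (CPA) by $P_i\le h(V_i)$, where $h\ge0$ is concave, continuous and nondecreasing. For example, $h(V)=\min(B,TV)$ adds a budget $B$. The conditions for a linear equilibrium become:

- **(E1)** $P_i\le h(V_i)$, with equality unless $V_i=\mathrm{OPT}_1$;
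- **(E2)** $\alpha_i\ge h'(0)$ if $V_i=0$.

By concavity, no mechanism respecting the constraints can collect from $k$ bidders more than
$$\mathrm{FB}_k=k\,h(\mathrm{OPT}_k/k).$$

**Theorem 3.4 (One extra bidder).** *Under these assumptions, every linear equilibrium satisfies*
$$R\ \ge\ (1-\kappa)\,\mathrm{FB}_n+\kappa\,\mathrm{FB}_{n-1}\ \ge\ \Big(1-\frac\kappa n\Big)\mathrm{FB}_n .$$
*In particular, VCG with CPA constraints earns at least $T\cdot\mathrm{OPT}_{n-1}$.*

The proof is in Appendix B.

**Example.** Suppose that ad $e$ has owner $o(e)$ and value $z_e$ per unit of exposure, and that the feasible exposures form a polymatroid with rank function $\rho$. The greedy algorithm gives
$$W(\alpha)=\mathbb E\int_0^\infty\rho\big(\{e:\alpha_{o(e)}z_e>t\}\big)\,dt .$$
Taking the coordinatewise maximum or minimum of two multiplier vectors produces the union or intersection of these sets. Therefore $W$ is submodular. This covers the single item, identical units, position auctions and matroids, with any number of ads per bidder.

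### 3.3 Unrestricted Bid Functions

When $\kappa<1$, best replies need not be linear. We now let each bidder use any randomized function of his own value. There is one item and no outsider, and ties are broken uniformly among bidders. As in [14], the winner pays $(1-\kappa)b_i+\kappa b^{-i}$, and the constraint is (CPA).

**Theorem 3.5 (Approximate revenue equivalence).** *Let the ad values be i.i.d., bounded and atomless.*

*(a) If $\kappa=0$, every constrained Nash equilibrium satisfies $R\ge(1-s)\,T\cdot\mathrm{OPT}$.*

*(b) Suppose that $\kappa<1$, the shares are equal, $n\ge3$, and $0$ is in the support of the values. Then every constrained Nash equilibrium in which no bidder wins with probability one satisfies*
$$R\ge\Big(1-\frac2n\Big)\,T\cdot\mathrm{OPT}.$$

The proof is in Appendix C. It assumes no continuity or monotonicity of the strategies.

The exception in (b) is easy to describe. Let $\bar v$ be the top of the support. A bidder who always wins must bid at least $T\bar v$, since otherwise a rival would gain by bidding $Tv$. This is feasible only if $(1-\kappa)\bar v\le\mathbb Ev_i$. When that inequality holds, the constant bids $(T\bar v,0,\dots,0)$ do form an equilibrium.

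## 4 Properties of the Equilibria

We return to the model of Section 2, without outsiders.

**Theorem 4.1 (Tightness).** *Fix the shares. The infimum of $R/(T\cdot\mathrm{OPT})$, over exchangeable laws and linear equilibria, is $1-s$. It is approached by constrained Nash equilibria with no tie for the highest bid. If $s\le1/2$, the price of anarchy for welfare is exactly $1/(1-s)$.*

*Proof.* Theorem 3.1 gives one inequality, and Appendix A.1 gives the other. ∎

With equal shares the price of anarchy is thus $n/(n-1)$. The bound $T\cdot\mathrm{OPT}_{n-1}$ is attained exactly in the example of the introduction.

Heymann expected the optimality of a zero reserve price to extend to nonsymmetric markets. We obtain an approximate version for markets with unequal sizes, valid at every linear equilibrium.

**Corollary 4.2 (Reserve prices).** *No mechanism respecting (CPA), with or without reserve prices, earns more than $1/(1-s)$ times the revenue of a linear equilibrium of the second price auction without reserve.*

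*With equal shares, suppose that one more bidder can be added so that the values remain exchangeable. Then every linear equilibrium of the enlarged auction earns at least as much as any such mechanism in the original market.*

*Proof.* These mechanisms earn at most $T\cdot\mathrm{OPT}$. Apply Theorems 3.1 and 3.4. ∎

**Remark (Aggressive bidders).** It is observed in [14] that a bidder can gain by committing to an affine bid that raises his rivals' costs. Suppose that $m\le n-2$ of $n$ identical bidders use arbitrary integrable functions of their own values, and that the others reach a linear equilibrium against them. Treating the former as outsiders in Theorem 3.4 gives
$$R\ge T\cdot\mathrm{OPT}_{n-m-1}.$$

**Remark (Limits).** The structural assumptions cannot be dropped. Without exchangeability, the loss can approach one half with arbitrarily many small bidders (Appendix A.2). Without substitutes, identical bidders can lose almost everything (Appendix A.3).

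## 5 Dynamic Market Problem

In practice, bidders adjust their multipliers to their past results. In the control formulation of [14], the multiplier is a function of time and of the accumulated slack in (CPA). We let all bidders use such a rule simultaneously.

The auction is that of Section 2, without outsiders. Ties are broken uniformly among the highest-bidding ads, so that equal multipliers give equal $V_i/s_i$. The state of bidder $i$ is his slack per unit of share,
$$X_i=\frac{T\cdot(\text{actions obtained})-\text{payments}}{s_i}.$$
He uses the multiplier $\alpha_i=\varphi_t(X_i)$, where $\varphi_t:\mathbb R\to[T,\infty)$ is nondecreasing and common to all bidders. For equal shares, the ROI updates of [11, 17] are of this type.

Put $\Gamma=(1-s)\mathrm{OPT}$, or $\Gamma=\mathrm{OPT}_{n-1}$ if the shares are equal. In both cases $\Gamma\ge(1-s)\mathrm{OPT}$. By (1), or by (6) in Appendix B, for every $i$ and with $a=\min_j\alpha_j$,
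$$R+(1-s)\,U_i/s_i\ge a\Gamma.\tag{4}$$
The drift of $X_i$ is
$$d_i=\frac{TV_i-P_i}{s_i}=\frac{U_i-(\alpha_i-T)V_i}{s_i}.$$

### 5.1 Deterministic Formulation

Consider an absolutely continuous solution of $\dot X_i=d_i$. A bidder $\ell$ with the smallest state is a weakest bidder, so (3) and (4) give
$$R_t+(1-s)d_\ell\ge T\Gamma .$$
At almost every time, $d_\ell$ is the derivative of $\min_iX_i$. Hence
$$\int_0^\tau R_t\,dt\ \ge\ \tau T\Gamma-(1-s)\Big[\min_iX_i(\tau)-\min_iX_i(0)\Big].$$
The average revenue can remain below $T\Gamma$ by a fixed margin only if every bidder accumulates slack at a linear rate.

### 5.2 Stochastic Formulation

Now the auction is held at times $0,\dots,\tau-1$, with independent draws of $z$. The winner receives a random number of actions, whose conditional mean is his value.

**Theorem 5.1 (Revenue without convergence).** *Suppose that each state changes by at most $D$ per round, and that $\varphi_t$ is $L_t$-Lipschitz. Let $\Lambda=\sum_{t<\tau}L_t$. Then*
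$$\mathbb E\sum_{t<\tau}R_t\ \ge\ \tau T\Gamma-(1-s)\,\mathbb E\Big[\min_iX_i(\tau)-\min_iX_i(0)\Big]-D\sqrt{2\tau\,(\ln N+N\Lambda\,\mathrm{OPT})}.$$

By competition, there is $A\ge T$ such that all drifts are nonpositive when every bidder uses the multiplier $A$.

**Corollary 5.2.** *Suppose that values and actions are bounded and that $X(0)=0$. Take*
$$\varphi_t(x)=\min\big(A,\ T+\tau^{-2/3}x^+\big).$$
*Then the expected revenue per round is at least $T\Gamma-O(\tau^{-1/3})$, and each bidder's expected violation of (CPA) per round is $O(\tau^{-1/2})$. The constants depend only on the market and on $A$.*

Both proofs are in Appendix D.

## 6 Conclusion

When CPA constrained bidders differ only in size, the worst linear equilibrium of the second price auction loses a fraction equal to the largest share, in the worst case over value distributions. When they are identical, it loses at most the contribution of one bidder. The conclusions drawn in [14] from the symmetric equilibrium therefore hold approximately at all linear equilibria of an unconcentrated market, with correlated values, and along the dynamics of Section 5.

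Several questions remain. We do not know whether $2/n$ can be replaced by $1/n$ in Theorem 3.5(b), or whether that statement extends to unequal shares. The case of bidders who use different controllers is also open.

## A Examples

We take $T=1$ and use the Lagrangian argument of [14]: in a second price auction, a linear bid with $\alpha_i>1$ and $P_i=V_i$ is a best reply. Indeed, this bid maximizes $\alpha_iV-P$, so any feasible deviation $(V',P')$ satisfies
$$(\alpha_i-1)V'\le\alpha_iV'-P'\le\alpha_iV_i-P_i=(\alpha_i-1)V_i .$$

### A.1 Tightness

One uniformly chosen ad has value 1. All other ads have a common value $r<1$, drawn independently. Thus $\mathrm{OPT}=1$. Let bidder 1 have share $s$, and let $\delta>0$ be small.

*Case $s\le1/2$.* Let $r=2\delta$ with probability $\theta$, and $r=\delta$ otherwise. Bidder 1 uses the multiplier $1/\delta$, and all others use $a=1+2\delta$. There are three outcomes.

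- If bidder 1 owns the good ad, he wins and pays $ar$.
- If another bidder owns it and $r=\delta$, that bidder wins and pays 1.
- If another bidder owns it and $r=2\delta$, bidder 1 wins a value $2\delta$ and pays $1+2\delta$.

The constraints of bidders $2,\dots,n$ bind. The slack of bidder 1 is $s(1-a\delta(1+\theta))-(1-s)\theta$, which vanishes at
$$\theta=\frac{s(1-a\delta)}{1-s+sa\delta}\in(0,1).$$
This is a constrained Nash equilibrium. Its revenue and welfare both equal $1-(1-s)\theta(1-2\delta)$, which tends to $1-s$ as $\delta\to0$.

*Case $s>1/2$.* Let $r=\delta$ and $\alpha_1=2/\delta$, and let the other multipliers be 1. Bidder 1 always wins. His value $s+(1-s)\delta$ exceeds his payment $1-s+s\delta$. The others face prices of at least 2 and cannot afford any win. The revenue again tends to $1-s$.

### A.2 Two populations

Take $m\ge2$ bidders with constant value 1 and multiplier 1. Add $m$ independent bidders whose value is $(1+\delta)/(m\varepsilon)$ with probability $\varepsilon$, and $\delta$ otherwise. Break ties uniformly.

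The second group uses the multiplier $\mathbb Ev_{(1)}/\mathbb Ev_{(2)}$, where $v_{(1)}\ge v_{(2)}$ are its two highest values. As $\varepsilon\to0$, this multiplier tends to $(1+2\delta)/\delta$, so for small $\varepsilon$ all bids of the group exceed 1. Its constraints then bind, and the first group cannot afford any win.

In this equilibrium the revenue tends to $1+2\delta$, while the first best tends to $2+\delta$.

### A.3 Complements

The seller can give value 1 to any two bidders, or value $1/2$ to all $n\ge3$ bidders. Under VCG with multipliers $(n,n,1,\dots,1)$, bidders 1 and 2 are selected. Each pays $\max(n+1,n-1)-n=1$. All constraints bind, so this is a linear equilibrium. Its revenue is 2, while $\mathrm{OPT}_{n-1}\ge(n-1)/2$.

## B Proof of Theorem 3.4

We have $W(\alpha')\ge\alpha'\cdot V$ for every $\alpha'$, with equality at $\alpha$. As in Lemma 3.2, $\alpha_i>\alpha_j$ then implies $V_i\ge V_j$ for $i,j\le n$.

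Let $\ell$ be a weakest bidder, with multiplier $a$. Then
$$V_\ell\le\frac{\mathrm{OPT}_n}{n}\le\frac{\mathrm{OPT}_{n-1}}{n-1}.\tag{5}$$
The second inequality follows by removing a uniformly chosen bidder from an optimal allocation. It also gives $\mathrm{FB}_{n-1}\ge(1-1/n)\mathrm{FB}_n$, and hence the second inequality of the theorem.

**Covering inequality.** Start from the vector $\alpha_{-\ell}$, where $W$ equals $W(\alpha)-U_\ell$. Lowering the multiplier of one bidder $i\ne\ell$ to $a$ produces a permutation of $\alpha_{-i}$. By symmetry, this reduces $W$ by exactly $U_i-U_\ell$. In particular $U_i\ge U_\ell$.

Now lower all these $n-1$ multipliers to $a$, one after the other, and then lower each outsider's multiplier to zero. By submodularity, the step for bidder $i$ reduces $W$ by at least $U_i-U_\ell$, and the step for outsider $j$ reduces it by at least $U_j$. The final value is $a\,\mathrm{OPT}_{n-1}$. Therefore
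$$a\,\mathrm{OPT}_{n-1}\le W(\alpha)-\sum_{j=1}^{n+m}U_j+(n-1)U_\ell .$$
We also have $a\,\mathrm{OPT}_n\le W(\alpha)$ and $R=W(\alpha)-\kappa\sum_jU_j$. Thus, for any multipliers and every bidder $i$,
$$R+\kappa(n-1)U_i\ \ge\ a\big[(1-\kappa)\mathrm{OPT}_n+\kappa\,\mathrm{OPT}_{n-1}\big].\tag{6}$$

**Equilibrium.** By (5) and competition, $V_\ell<\mathrm{OPT}_1$. So $P_\ell=h(V_\ell)$.

The right derivative of $h$ at $V_\ell$ is at most $a$. If $V_\ell=0$, this is (E2). Otherwise, concavity and $h(0)\ge0$ bound the derivative by $h(V_\ell)/V_\ell=P_\ell/V_\ell\le a$. Hence, for $y\ge V_\ell$,
$$h(y)\le P_\ell+a(y-V_\ell)=ay-\kappa U_\ell .$$
By (5) we may take $y=\mathrm{OPT}_k/k$ for $k\in\{n-1,n\}$. Since $U_\ell\ge0$, this gives
$$\mathrm{FB}_k\le a\,\mathrm{OPT}_k-\kappa(n-1)U_\ell .$$
Take weight $1-\kappa$ on $k=n$ and weight $\kappa$ on $k=n-1$, and apply (6) with $i=\ell$. ∎

## C Proof of Theorem 3.5

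We normalize $T=1$. Recall from Section 2 that $P_i=V_i$ whenever $V_i<\mathbb Ev_i$.

### C.1 Part (a)

Suppose that $R<(1-s)\mathrm{OPT}$. Let $F$ be the distribution function of an ad value, and let $Q$ be the quantile function of the winning bid, so that $R=\int_0^1Q$.

Fix a bidder $i$ and put $y=F(v_i)^{N-k_i}$. The bid $Q(y)+\varepsilon$ wins with probability at least $y$. Let $i$ randomize between this bid and $0$, so that he wins with the former with probability exactly $y$. His expected value is at least
$$\mathbb E\big[v_iF(v_i)^{N-k_i}\big]=s_i\mathrm{OPT}.$$
The variable $y$ has distribution function $y^c$, where $c=s_i/(1-s_i)$. So his expected payment is at most
$$\varepsilon+c\int_0^1Q(y)\,y^c\,dy\le\varepsilon+cR<s_i\mathrm{OPT}$$
for small $\varepsilon$.

The deviation is feasible, so $V_i\ge s_i\mathrm{OPT}$ for every $i$. Then no bidder always wins, all constraints bind, and $R=\sum_iV_i\ge\mathrm{OPT}$. This is a contradiction. ∎

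### C.2 Part (b)

Now $F$ denotes the common distribution function of the $v_i$.

**Step 1: Lagrange multipliers.** No bidder always wins, and values are almost surely positive. So $V_i<\mathbb Ev_i$ and $P_i=V_i$.

The pairs $(V,V-P)$ that bidder $i$ can reach form a convex set, disjoint from $(V_i,\infty)\times(0,\infty)$. By separation, there are $\lambda_0,\lambda_1\ge0$, not both zero, with
$$\lambda_0V+\lambda_1(V-P)\le\lambda_0V_i$$
on this set. A large bid gives $V>V_i$, so $\lambda_1>0$. Thus the equilibrium strategy maximizes $\mu_iV-P$, where $\mu_i=1+\lambda_0/\lambda_1\ge1$.

Put $w_i=\mu_iv_i$. Let $u_i(w)$ be the supremum, over bids, of $w\,\mathbb P(\text{win})$ minus the expected payment. This function is convex and 1-Lipschitz, and $u_i(0)=0$. The supremum can be taken over a countable set of bids, so measurable near-optimal strategies exist. It follows that the equilibrium bid attains $u_i(w_i)$ almost surely, and that
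$$\mathbb Eu_i(w_i)=(\mu_i-1)V_i.\tag{7}$$

Against a price to beat $M$, the bid $b$ earns
$$(1-\kappa)(w-b)\,\mathbb P(\text{win})+\kappa\,\mathbb E[(w-M)\mathbf 1_{\text{win}}],$$
and the bid $w$ earns $\kappa\,\mathbb E(w-M)^+$. So, however ties are resolved, *a bid above $w$ is never better than $w$, and is strictly worse if it can win*.

In particular the winning bid is almost surely at most $\max_iw_i$, and bids are bounded. Since $0$ is in the support, for every $\varepsilon>0$ all bids are below $\varepsilon$ with positive probability. Hence $u_i(w)>0$ for $w>0$.

**Step 2: Scores.** Implement the tie-breaking by independent uniform variables $\xi_i$. Let $\bar B$ be the average of the distribution functions of the bids. Define the score of bidder $i$ by
$$y_i=\bar B(b_i-)+\xi_i\big(\bar B(b_i)-\bar B(b_i-)\big).$$
The scores are independent, and the average of their laws is uniform on $[0,1]$. So their distribution functions $B_i$ are Lipschitz. Almost surely the highest score wins and $b_i=\beta(y_i)$, where $\beta$ is the left-continuous quantile function of $\bar B$, with $\beta(0)=0$.

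Let $G_i=\prod_{j\ne i}B_j$, and define
$$\pi_i(y)=(1-\kappa)\beta(y)G_i(y)+\kappa\int_0^y\beta\,dG_i,\qquad f_i(w,y)=wG_i(y)-\pi_i(y).$$
Integration by parts gives
$$f_i(w,y)=(w-\beta(y))G_i(y)+\kappa\int_{[0,y)}G_i\,d\beta.\tag{8}$$

The quantity $f_i(w,y)$ is the payoff of the bid $\beta(y)$ with a fixed tie-breaker. Each tie that is won contributes $w-\beta(y)$. According to the sign of this number, bids just above or just below $\beta(y)$ do at least as well in the limit. Therefore $f_i\le u_i$.

Call $(w,y)$ *optimal for $i$* if $f_i(w,y)=u_i(w)$. Since $\mathbb Ef_i(w_i,y_i)=\mathbb Eu_i(w_i)$, the pair $(w_i,y_i)$ is almost surely optimal. At an optimal pair, $G_i(y)$ is a subgradient of $u_i$ at $w$. If moreover $w>0$, Step 1 gives $G_i(y)>0$ and $\beta(y)\le w$.

**Step 3: The smallest multiplier gives the lowest scores.** Number the bidders so that $\mu=\mu_n$ is the smallest multiplier. We claim that
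$$B_j\le B_n\qquad\text{for all }j.\tag{9}$$
This is a version of the comparison between strong and weak bidders in [18].

Suppose that $B_n(y_0)<B_j(y_0)$. The ratio $r=B_n/B_j$ attains its minimum over $[y_0,1]$ at some $y'$. Let $y^*$ be the smallest score with $B_j(y^*)=B_j(y')$. Then $r^*=r(y^*)<1$, and $r\ge r^*$ on $[y^*,1]$. Thus
$$G_j\ge r^*G_n\text{ on }[y^*,1],\quad\text{with equality at }y^*.\tag{10}$$

Let $w^*$ be the essential supremum of $w_j$ on the event $\{y_j\le y^*\}$. We show that $(w^*,y^*)$ is optimal for $j$.

Every interval $(y^*-\varepsilon,y^*]$ contains $y_j$ with positive probability. By left continuity, $(\hat w,y^*)$ is optimal for some $\hat w\le w^*$. For $y\le y^*$ we then have
$$f_j(w^*,y^*)-f_j(w^*,y)\ge f_j(\hat w,y^*)-f_j(\hat w,y)\ge0.$$
There are optimal pairs $(w,y)$ with $y\le y^*$ and $w$ arbitrarily close to $w^*$. Passing to the limit gives $f_j(w^*,y^*)\ge u_j(w^*)$, as required.

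Next, since $F$ is atomless,
$$\mathbb P(w_n<w^*)\ge F(w^*/\mu_j)\ge B_j(y^*)>B_n(y^*).$$
So the event $\{w_n<w^*,\ y_n>y^*\}$ has positive probability. Almost surely on this event, $w_n>0$ and $B_n(y_n)>B_n(y^*)$. Choose a pair $(w,y)$, optimal for $n$, with all these properties. By Step 2, $\beta(y)\le w$ and $G_n(y)>0$. The latter implies $G_j(y)>G_j(y^*)$.

By (8) and (10),
$$f_j(w,y)-f_j(w,y^*)\ge r^*\big[f_n(w,y)-f_n(w,y^*)\big]\ge0 .$$
Replacing $w$ by $w^*$ adds $(w^*-w)(G_j(y)-G_j(y^*))>0$ to the left side. This contradicts the optimality of $(w^*,y^*)$, and proves (9).

**Step 4: The allocation of bidder $n$.** Write $H=G_n$ and $q(w)=F(w/\mu)$. Let $x(w)$ be the right derivative of $u_n$. For $w>0$ we have $0<x(w)\le1$. Let $\sigma(w)$ be the smallest score with $H(\sigma(w))=x(w)$.

If $w_n>w$, the subgradient property gives $H(y_n)\ge x(w)$, so $y_n\ge\sigma(w)$ almost surely. With (9), for every $j$,
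$$B_j(\sigma(w))\le B_n(\sigma(w))\le q(w).\tag{11}$$
In particular $x\le q^{n-1}$. Since $H(y_n)\le x(w_n)$, we obtain
$$V_n\le\mathbb E\big[v_nF(v_n)^{n-1}\big]=\mathrm{OPT}/n.\tag{12}$$

**Step 5: Comparison with a second price auction.** We work on the interval $I=\{H>0\}$. Let
$$O=\sum_{j<n}\Big(\frac1{B_j}-1\Big),\qquad K=H(1+O).$$
On $I$, the functions $H$ and $K$ are the distribution functions of the highest and second highest of $y_1,\dots,y_{n-1}$. We claim that
$$R\ge\int_0^\infty\big(1-K(\sigma(w))\big)\,dw.\tag{13}$$

Let $t(y)$ be the length of the interval $\{w>0:x(w)<H(y)\}$. By Tonelli's theorem and $f_n\le u_n$,
$$\int_0^yt\,dH=\int_0^\infty(H(y)-x(w))^+dw=\sup_{w\ge0}\big(wH(y)-u_n(w)\big)\le\pi_n(y).\tag{14}$$
In particular $\int t\,dH$ is finite.

The gap $g=t-\beta$ is nonnegative $dH$-almost everywhere. To see this, let $M$ be the price to beat of bidder $n$. Since overbidding is useless, $x(w)\le\mathbb P(M\le c)$ whenever $w<c$. If $t(y)<\beta(y)$, choose $t(y)<w<c<\beta(y)$ with $c$ rational. Then
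$$H(y)\le x(w)\le\mathbb P(M\le c)\le H(y).$$
So $H(y)$ belongs to a fixed countable set. As $H$ is continuous, such $y$ form a $dH$-null set.

Almost everywhere on $I$,
$$H'=H\sum_{j<n}\frac{B_j'}{B_j}\le H\sum_{j<n}\frac{B_j'}{B_j^2}=-HO',\qquad\text{and hence}\qquad K'\le OH'.$$
The measure $\nu=-dO$ has the same null sets in $I$ as $dH$, and $O(1)=0$. Using these facts, Tonelli's theorem, and then (14), we get
$$\begin{aligned}(1-\kappa)\int_Ig\,dH+\kappa\int_Ig\,dK&\le\int_I\Big[(1-\kappa)g(y)H(y)+\kappa\int_0^yg\,dH\Big]\nu(dy)\\&\le(1-\kappa)\int_I\Big[t(y)H(y)-\int_0^yt\,dH\Big]\nu(dy).\end{aligned}$$
The last bracket equals $\int_0^\infty x(w)\mathbf 1_{x(w)<H(y)}\,dw$. The functions $O$ and $K$ are constant on any interval of $I$ where $H$ is constant. So the last integral equals
$$\int_0^\infty x(w)\,O(\sigma(w))\,dw=\int_0^\infty(K-H)(\sigma(w))\,dw=\int_It\,dH-\int_It\,dK.$$
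Substituting $g=t-\beta$ and rearranging,
$$(1-\kappa)\int_I\beta\,dH+\kappa\int_I\beta\,dK\ \ge\ \int_It\,dK=\int_0^\infty\big(1-K(\sigma(w))\big)\,dw.$$
The left side is at most $R$, because deleting bidder $n$'s bid can only lower the two highest bids. This proves (13).

**Step 6: Conclusion.** We have $\mathbb Eu_n(w_n)=\int_0^\infty(1-q)\,x\,dw$. So (7) and (13) give
$$R+(n-2)(\mu-1)V_n\ge\int_0^\infty\Psi(w)\,dw,\qquad\Psi=1-K+(n-2)(1-q)H,$$
where $H$ and $K$ are evaluated at $\sigma(w)$.

Fix $w$, and view $\Psi$ as a polynomial in $B_1,\dots,B_{n-1}$. With all indices below $n$,
$$\frac{\partial\Psi}{\partial B_j}=-\sum_{k\ne j}(1-B_k)\prod_{l\ne j,k}B_l+(n-2)(1-q)\prod_{k\ne j}B_k .$$
This is nonpositive on $[0,q]^{n-1}$. By (11), $\Psi$ is at least its value at $(q,\dots,q)$.

Let $Z_k$ be binomial with parameters $k$ and $1-q$. Deleting one of $n$ trials at random spares two given successes with probability $1-2/n$. Hence
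$$\begin{aligned}\Psi&\ge\mathbb P(Z_{n-1}\ge2)+(n-2)(1-q)q^{n-1}\\&\ge\Big(1-\frac2n\Big)\big[\mathbb P(Z_n\ge2)+\mathbb P(Z_n=1)\big]=\Big(1-\frac2n\Big)(1-q^n).\end{aligned}$$
Finally, $\int_0^\infty(1-q^n)\,dw=\mu\,\mathrm{OPT}$. With (12),
$$R\ge\Big(1-\frac2n\Big)\big(\mu-(\mu-1)\big)\mathrm{OPT}=\Big(1-\frac2n\Big)\mathrm{OPT}.\qquad∎$$

## D Proofs of Theorem 5.1 and Corollary 5.2

**Theorem 5.1.** We smooth the minimum with the usual exponential potential. For $\theta>0$, let
$$\Phi(X)=-\frac1\theta\ln\sum_is_ie^{-\theta X_i},\qquad\omega_i=\frac{s_ie^{-\theta X_i}}{\sum_js_je^{-\theta X_j}}.$$
Write $\underline X=\min_iX_i$. Since $s_i\ge1/N$,
$$\underline X\le\Phi(X)\le\underline X+\frac{\ln N}\theta,\qquad\frac{\omega_i}{s_i}\le Ne^{-\theta(X_i-\underline X)}.$$

Fix a round $t$ and condition on the past. The ratio $\omega_i/s_i$ decreases with $X_i$. By Lemma 3.2 and the tie-breaking rule, $V_i/s_i$ is nondecreasing in $X_i$ across bidders. Chebyshev's sum inequality with weights $s_i$ gives
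$$\sum_i\omega_i\frac{V_i}{s_i}\le\sum_iV_i\le\mathrm{OPT}.$$
Moreover $0\le\alpha_i-a\le L_t(X_i-\underline X)$, and $ue^{-\theta u}\le1/\theta$ for $u\ge0$. Therefore
$$\sum_i\omega_i(\alpha_i-T)\frac{V_i}{s_i}\le(a-T)\,\mathrm{OPT}+\frac{NL_t\,\mathrm{OPT}}\theta .$$
Average (4) with the weights $\omega_i$ and use $\Gamma\ge(1-s)\mathrm{OPT}$. We obtain
$$R_t+(1-s)\sum_i\omega_id_i\ge T\Gamma-\frac{NL_t\,\mathrm{OPT}}\theta.\tag{15}$$

Let $\Delta_i\in[-D,D]$ be the realized increment of $X_i$, whose conditional mean is $d_i$. Hoeffding's lemma, applied to the probability vector $\omega$, gives
$$\Phi(X+\Delta)-\Phi(X)=-\frac1\theta\ln\sum_i\omega_ie^{-\theta\Delta_i}\ge\sum_i\omega_i\Delta_i-\frac{\theta D^2}2 .$$
Take expectations, combine with (15), and sum over the rounds:
$$\mathbb E\sum_{t<\tau}R_t+(1-s)\,\mathbb E\big[\underline X(\tau)-\underline X(0)\big]\ge\tau T\Gamma-\frac{\ln N+N\Lambda\,\mathrm{OPT}}\theta-\frac{\tau\theta D^2}2 .$$
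Optimizing over $\theta$ proves the theorem. ∎

**Corollary 5.2.** The bound $D$ does not depend on $\tau$, and $\Lambda=\tau^{1/3}$. Write each $X_i$ as the sum of its drifts and a martingale. Let $M^*$ be the largest absolute value of these martingales up to time $\tau$. Doob's inequality gives $\mathbb EM^*=O(\sqrt\tau)$.

While $X_i<0$, bidder $i$ uses the multiplier $T$, so his drift is nonnegative. Considering the last time at which $X_i\ge0$, we get
$$X_i(\tau)\ge-D-2M^*.$$
This proves the bound on the violation.

While $\underline X>(A-T)\tau^{2/3}$, all bidders use the multiplier $A$, so all drifts are nonpositive. Consider the last time at which $\underline X\le(A-T)\tau^{2/3}$, and follow a bidder who attains the minimum at that time. This gives
$$\underline X(\tau)\le(A-T)\tau^{2/3}+D+2M^*.$$
Both terms subtracted in Theorem 5.1 are therefore at most $O(\tau^{2/3})$. Dividing by $\tau$ completes the proof. ∎
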